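# Ranking Zero-Inventory Ordering Policies with a Single List

Claude

*Autonomous unpublished manuscript*

#### Abstract

Sedeño-Noda showed that the $K$ best zero-inventory ordering policies of an $n$-period economic lot sizing problem, without capacities or backlogging, can be found in $O(Kn^2)$ time and $O(Kn)$ space. We give a short, self-contained proof of this theorem, counting arithmetic operations and stored numbers at unit cost. When a policy is read backward in time, each inventory level leaves at most two choices for the preceding one. It is therefore enough to keep one list of at most $K$ partial policies and, in each period, to extend, sort and truncate it. Zero demands, ties and costs of any sign are allowed. The case $K=2$ gives a second best policy in $O(n^2)$ time.

Keywords: Economic lot sizing; Zero-inventory ordering; $K$ best solutions; Beam search.

In the Economic Lot Sizing (ELS) problem, orders must be scheduled over $n$ periods so that every demand is met on time and the total setup, production and holding cost is least. Wagner and Whitin (1958) solved it by restricting attention to zero-inventory ordering (ZIO) policies, which order only when the stock is exhausted.

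Sedeño-Noda (n.d.) proved that a second best ZIO policy can be computed from a best one in $O(n^2)$ time, and that the $K$ best can be computed in $O(Kn^2)$ time and $O(Kn)$ space (Theorem 2 of that paper). The proof represents policies by spanning trees and analyzes multiple arc exchanges case by case with reduced costs. It then applies a binary partition scheme managed by a heap.

The simplest other route we know is to represent policies as paths whose arcs are lots, and to keep the $K$ best paths to every node. This is the classical method for ranking the solutions of a dynamic program (see Bellman and Kalaba (1960) and Eppstein (2014, Section 2.2)). To yield the theorem, it needs:

- a correspondence between policies and paths that remains one-to-one when demands vanish;
- a way to generate the costs of quadratically many lots without storing them;
- a merge, at each node, of the lists of all earlier nodes;
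- back pointers and a decoding step, since writing out all the lists can take order $Kn^2$ space.

The proof in this paper needs none of these steps. It uses the ordinary recursion for one optimal cost, and a single list of inventory vectors written out in full. Our aim is simplicity, not speed: more elaborate path ranking methods, such as that of Eppstein (1998), are faster for large $K$.

The ingredients have earlier sources. The recursion is that of Wagner and Whitin (1958), with the inventory level as its state. Rating a partial solution by its best completion is standard in ranking (see Lawler (1972)), and Soong and Huang (1990) use a forward pass to rate partial solutions that are grown backward. Kool et al. (2019, Section 3) use the fact that, with such ratings, keeping $K$ nodes at each level of a tree retains the $K$ best leaves. Our contribution is to apply this principle to inventory vectors read backward, where the tree is binary, has no duplicate policies, and has nodes that can be rated in linear time. The only result used without proof is the running time of merge sort.

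Section 1 states the problem and describes the ZIO policies. Section 2 shows how to rate a partial policy. Section 3 gives the algorithm and proves the theorem, and Section 4 closes with some remarks.

## 1. The ELS problem and its ZIO policies.

Period $i=1,\dots,n$ has a demand $d_i\ge 0$, a unit production cost $p_i$, a unit holding cost $h_i$ and a setup cost $f_i$. The costs are arbitrary real numbers. With order quantities $x_i$, end-of-period inventory levels $I_i$ and setup indicators $y_i$, the ELS problem is

$$
\begin{aligned}
\text{Minimize}\quad & \sum_{i=1}^n (p_ix_i+h_iI_i+f_iy_i)\\
\text{subject to}\quad & x_i+I_{i-1}-I_i=d_i, && i=1,\dots,n,\\
& 0\le x_i\le (d_i+\dots+d_n)\,y_i, && i=1,\dots,n,\\
& I_i\ge 0,\quad y_i\in\{0,1\}, && i=1,\dots,n,\\
& I_0=I_n=0.
\end{aligned}
$$

A *ZIO policy* is a feasible solution with $x_iI_{i-1}=0$ for all $i$. As in Sedeño-Noda (n.d.), an empty order does not create a new policy, so we take $y_i=1$ exactly when $x_i>0$.

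Given $K\ge1$, the *$K$ best ZIO policies problem* asks for $K$ distinct ZIO policies, in nondecreasing order of cost, such that no omitted ZIO policy is cheaper than a listed one. If fewer than $K$ exist, all must be listed. An arithmetic operation or comparison takes unit time, and a number takes unit space.

The balance equation gives $x_i=I_i+d_i-I_{i-1}$. Hence a policy is determined by its inventory vector $(I_1,\dots,I_n)$, and we identify the two, always with $I_0=0$. The cost of the policy is $\sum_{i=1}^n c_i(I_{i-1},I_i)$, where

$$
c_i(r,s)=p_i(s+d_i-r)+h_is+\begin{cases}f_i&\text{if } s+d_i-r>0,\\ 0&\text{otherwise.}\end{cases}
$$

**Lemma 1.** *A vector $(I_1,\dots,I_n)$ is a ZIO policy if and only if $I_n=0$ and, for $i=2,\dots,n$,*

$$
I_{i-1}\in\{0,\ I_i+d_i\}. \tag{1}
$$

**Proof.** The ZIO condition reads $(I_i+d_i-I_{i-1})\,I_{i-1}=0$. This is (1) for $i\ge2$, and it is automatic for $i=1$. It remains to check that a vector satisfying $I_n=0$ and (1) is feasible. Downward induction gives $0\le I_i\le d_{i+1}+\dots+d_n$. Since $x_i$ is either $0$ or $I_i+d_i$, we also have $0\le x_i\le d_i+\dots+d_n$. ∎

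## 2. Determining the value of a partial policy.

Lemma 1 lets us build policies from the last period to the first.

**Definition 1.** For $1\le t\le n$, a *$t$-tail* is a vector $u=(I_t,\dots,I_n)$ with $I_n=0$ that satisfies (1) for $t<i\le n$. If $t\ge2$, its *extensions* are the $(t-1)$-tails obtained by placing an element of the set $\{0,I_t+d_t\}$ in front of it. Its *value* $v(u)$ is the least cost of a ZIO policy that ends with $u$.

Every tail can be completed to a policy by placing zeros in front of it, so its value is well defined. The only $n$-tail is $(0)$. The $1$-tails are the ZIO policies, and their values are their costs. For $t\ge2$, a policy ends with a $t$-tail $u$ exactly when it ends with an extension of $u$. Therefore

$$
v(u)=\min\{v(w): w\text{ is an extension of }u\}. \tag{2}
$$

To compute values, let $W_t(s)$, for $s\ge0$, be the least cost of periods $1,\dots,t$ when they leave inventory $s$. Precisely, $W_t(s)$ is the minimum of $\sum_{i=1}^t c_i(I_{i-1},I_i)$ over the vectors $(I_1,\dots,I_t)$ with $I_t=s$ that satisfy (1) for $2\le i\le t$.

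**Lemma 2.** *The numbers $W_1(0),\dots,W_n(0)$ can be computed in $O(n^2)$ time and $O(n)$ space. Once they are stored, the value of any tail can be computed in $O(n)$ time and space.*

**Proof.** We have $W_1(s)=c_1(0,s)$. For $t\ge2$, the choices for $I_{t-1}$ in (1) give

$$
W_t(s)=\min\bigl\{\,W_{t-1}(0)+c_t(0,s),\ \ W_{t-1}(s+d_t)+c_t(s+d_t,s)\,\bigr\}. \tag{3}
$$

If $W_1(0),\dots,W_{t-1}(0)$ are stored, each application of (3) makes only one recursive call, and that call lowers the index by one. So $W_t(s)$ is obtained in $O(t)$ time and space. Computing $W_1(0),\dots,W_n(0)$ in this order proves the first claim.

Condition (1) links only consecutive inventory levels. Thus the policies ending with a tail $u=(I_t,\dots,I_n)$ may begin with exactly the vectors allowed in the definition of $W_t(I_t)$. Hence

$$
v(u)=W_t(I_t)+\sum_{i=t+1}^n c_i(I_{i-1},I_i),
$$

which proves the second claim. ∎

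## 3. A single list algorithm for the $K$ best ZIO policies.

The algorithm moves backward through the periods and keeps at most $K$ tails of smallest value. Each tail is stored as an ordinary array, and ties are broken arbitrarily.

**Single List Ranking (SLR) Algorithm;**

```
(1) Compute and store W_1(0), ..., W_n(0);
(2) Let L consist of the n-tail (0);
(3) For t = n-1 down to 1 do
(4)     Let E consist of all extensions of the tails in L;
(5)     Compute v(u) for every u in E;
(6)     Sort E by nondecreasing value;
(7)     Replace L by the first min(K, |E|) members of E;
(8) Return L;
```

For the analysis, let $L_n$ be the initial list, and let $E_t$ and $L_t$ be the lists formed in iteration $t$. Extensions of different tails are different, so $E_t$ and $L_t$ consist of distinct $t$-tails.

**Lemma 3.** *If a $t$-tail $u$ is not in $L_t$, then $L_t$ has $K$ members, each of value at most $v(u)$.*

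**Proof.** We use downward induction on $t$. No $n$-tail is missing from $L_n$, so let $t<n$. By lines (6) and (7), it suffices to find $K$ members of $E_t$ of value at most $v(u)$.

If $u\in E_t$, then $u$ was discarded in line (7), and we take the $K$ members that were kept.

Otherwise, $u$ is an extension of a $(t+1)$-tail $u'\notin L_{t+1}$. By induction and (2), $L_{t+1}$ has $K$ members of value at most $v(u')\le v(u)$. By (2) again, each of them has an extension with the same value as itself. These extensions are $K$ distinct members of $E_t$. ∎

**Theorem 1.** *For the ELS problem of Section 1 and every $K\ge1$, the SLR algorithm solves the $K$ best ZIO policies problem in $O(Kn^2)$ time and $O(Kn)$ space.*

**Proof.** The output $L_1$ consists of at most $K$ distinct ZIO policies in nondecreasing order of cost. By Lemma 3, if a policy is omitted, then $K$ policies are listed and none costs more than it. So the output is correct.

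Line (1) takes $O(n^2)$ time by Lemma 2. In each iteration $|E|\le 2K$, and each tail is copied and evaluated in $O(n)$ time. Hence lines (4), (5) and (7) take $O(Kn)$ time.

For line (6), we absorb the logarithm as in Sedeño-Noda (n.d.). Condition (1) gives $|E|\le2^n$, so merge sort on the pairs (value, position in $E$) takes $O(|E|\log(2|E|))=O(Kn)$ time.

There are $n-1$ iterations, so the total time is $O(Kn^2)$. Apart from $O(n)$ numbers, only the current lists $L$ and $E$ are stored. Together they hold at most $3K$ arrays of length at most $n$, with their values, so the space is $O(Kn)$. ∎

**Corollary 1.** *Given any best ZIO policy, one can find a cheapest ZIO policy different from it, or decide that there is none, in $O(n^2)$ time and $O(n)$ space.*

**Proof.** Run the algorithm with $K=2$ and return the first listed policy that differs from the given one. No later or omitted policy is cheaper. If no listed policy differs, the list has one member, and so there is only one ZIO policy. ∎

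## 4. Conclusions.

The bounds of Sedeño-Noda (n.d.) come from $n-1$ passes over $O(K)$ vectors of length at most $n$. The bound for the second best policy is a special case, so the description of that policy by arc exchanges is not needed.

The proof uses nothing about $c_i(r,s)$ except that it can be evaluated in constant time. Theorem 1 therefore ranks the ZIO policies under any production and holding cost functions with this property, although for such costs the best ZIO policy need not be optimal among all feasible solutions.

The SLR algorithm takes $K$ as input and returns the policies together, whereas the algorithm of Sedeño-Noda produces them one at a time. To search for a cheapest ZIO policy satisfying a side constraint, one can run SLR with $K=1,2,4,\dots$ until the list contains such a policy or has fewer than $K$ members. The bounds for these runs form a geometric series. Apart from testing the constraint, the total time is thus $O(Kn^2)$ for the last value of $K$.

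## References.

Bellman, R., Kalaba, R., 1960. On $k$th best policies. Journal of the Society for Industrial and Applied Mathematics 8, 582-588.

Eppstein, D., 1998. Finding the $k$ shortest paths. SIAM Journal on Computing 28 (2), 652-673.

Eppstein, D., 2014. $k$-best enumeration. arXiv:1412.5075.

Kool, W., van Hoof, H., Welling, M., 2019. Stochastic beams and where to find them: the Gumbel-top-$k$ trick for sampling sequences without replacement. Proceedings of the 36th International Conference on Machine Learning. arXiv:1903.06059.

Lawler, E. L., 1972. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. Management Science 18 (7), 401-405.

Sedeño-Noda, A., n.d. Ranking zero-inventory ordering policies. Manuscript, Departamento de Estadística, Investigación Operativa y Computación, Universidad de La Laguna.

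Soong, F. K., Huang, E.-F., 1990. A tree-trellis based fast search for finding the N best sentence hypotheses in continuous speech recognition. Proceedings of the Workshop on Speech and Natural Language. ACL Anthology H90-1004.

Wagner, H. M., Whitin, T. M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89-96.
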